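# A Few Heads Suffice: The Sharp Filtering Floor of Patch Attention for Aggregated Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

With fixed attention weights, $m$ heads of patch attention represent exactly the forecasts whose patch coefficient matrix has rank at most $m$. Chen, Chen and Wang (2026) show that $r$ heads represent the truncated Kalman forecast of an order-$r$ system, and that fewer heads can leave a positive relative error, the filtering floor. We determine how large this floor can be for sums of independent, positively autocorrelated AR(1) series observed in white noise, the family used in their main simulations. Over all state dimensions, windows, patch lengths and horizons, the largest floor is $(1/8+o(1))^m/m!$. For the optimal finite-window forecast, the largest relative root excess risk is $(\pi/8+o(1))^m/m!$. For each $m$, one explicit system attains both rates. Relative accuracy $\delta$ therefore requires asymptotically $\log(1/\delta)/\log\log(1/\delta)$ heads in the worst case, however large the state dimension. The upper bound on excess risk extends to long memory, and it fails when the latent shocks may be correlated.

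## 1 INTRODUCTION

A patch-based forecaster cuts a history of length $L$ into $N$ blocks of length $p$ and applies the same value maps to every block (Nie et al., 2023). Each head contributes one weighting pattern within the block. A series may contain far more time scales than the model has heads, so it matters how quickly the loss falls as heads are added.

Chen et al. (2026) turn this into a matrix approximation problem. They identify $m$ fixed-weight heads with the $N\times p$ matrices of rank at most $m$, and they write the Kalman forecast of an order-$r$ system as a sum of $r$ rank-one patterns. They also show that the relative error of $m<r$ heads can converge to a positive limit as the horizon grows.

These results leave the size of that limit open. Their general guarantee of small approximation error requires $m\ge r$ and a window much longer than the memory of the filter. Neither condition is natural for an aggregate of many persistent components, which is a classical source of long memory (Granger, 1980).

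We settle the question for such aggregates. The worst-case error decays factorially in $m$, uniformly in every other parameter, and we identify the exponential factor that accompanies the factorial.

The main obstacle is that the number, positions and weights of the filtering modes are arbitrary. We overcome it through positivity. The minors of the relevant kernel expand without cancellation, and this reduces rank-$m$ approximation to a question about $m+1$ modes at a time. A determinant calculation then shows that coefficients decaying like the reciprocal of the lag are asymptotically the hardest.

The contributions are **(i)** a factorial upper bound on the floor and on the finite-window excess risk, **(ii)** a system with balanced patches that matches both rates, **(iii)** explicit bounds for small head counts, and **(iv)** an example showing that independence of the components cannot be dropped.

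**Related work.** Beckermann and Townsend (2017) show that real Vandermonde and positive semidefinite Hankel matrices of size $L$ have $\delta$-rank $O(\log L\,\log(1/\delta))$. Spectral filtering exploits Hankel decay of this kind (Hazan et al., 2017), and Song (2026) studies the state and context costs of long memory. Separating near from far interactions (Greengard and Rokhlin, 1987) and approximating analytic kernels (Webb, 2025) give geometric rates. Proposition 5 adapts that standard separation to the prediction norm.

Discrete nodes are known to accelerate rational approximation (Beckermann and Gryson, 2010). To our knowledge, a sharp rate uniform over all positive exponential mixtures is new. The proof borrows the use of total positivity from the theory of widths (Pinkus, 1985) and maximal minors from Goreinov and Tyrtyshnikov (2001). The positivity of the forecast coefficients is essentially known (Inoue, 2000; Inoue and Kasahara, 2006).

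## 2 PATCH ATTENTION FOR AGGREGATED AUTOREGRESSIONS

Consider the stationary model
$$S_{t+1}=AS_t+\eta_{t+1},\qquad X_t=CS_t+\xi_t,$$
with independent centered white noises of covariances $Q$ and $R>0$. Call the system *aggregated* if $Q$ is diagonal and $A$ is diagonal with entries in $(0,1)$. After merging equal eigenvalues and deleting unobserved components, its autocovariance is
$$\gamma(k)=R\,\mathbf 1\{k=0\}+\sum_{a=1}^r c_a\lambda_a^{|k|},\qquad c_a>0,\quad 1>\lambda_1>\dots>\lambda_r>0. \tag{1}$$
Only (1) is used below, and $r\ge1$ is arbitrary.

Let $\sum_{\ell\ge0}\beta_H(\ell)X_{t-\ell}$ be the best linear forecast of $X_{t+H}$ from the whole past. Let $b^\circ_H\in\mathbb R^L$ be the best coefficient vector for the latest $L=Np$ observations. We identify a vector indexed by $\ell=jp+s$ with a matrix indexed by $0\le j<N$ and $0\le s<p$. The two targets are
$$B_{H,p}[j,s]=\beta_H(jp+s),\qquad B_p^\circ[j,s]=b_H^\circ(jp+s).$$

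Write $\|D\|_\Gamma^2=\operatorname{Var}\big(\sum_{j,s}D[j,s]X_{t-jp-s}\big)$. The predictable variance is $P_0=\|B^\circ_p\|_\Gamma^2$, and the optimal linear risk is $R_0=\gamma(0)-P_0$. Following Chen et al., we study
$$\kappa_m(H,p)=\frac{\sigma_{m+1}(B_{H,p})}{\sigma_1(B_{H,p})},\qquad A_m(p)=\min_{\operatorname{rank}B\le m}\|B-B_p^\circ\|_\Gamma^2 .$$
The best risk with $m$ fixed-weight heads is $R_0+A_m(p)$. The filtering floor of their Theorem 4 is $\kappa_{\infty,m}(p)=\lim_{H\to\infty}\kappa_m(H,p)$.

Rescale $X$ to have unit innovation variance, and let $\psi_i$ be its moving-average coefficients.

**Lemma 1 (Positive filtering weights).** *An aggregated system has $1=\psi_0>\psi_1>\dots>0$ and*
$$\beta_1(\ell)=\sum_k w_k\varphi_k^\ell,\qquad w_k>0,\quad \varphi_k\in(0,1)\text{ distinct},\quad \sum_k\frac{w_k}{1-\varphi_k}<1. \tag{2}$$
*Conversely, every finite list $(w_k,\varphi_k)$ satisfying (2) comes from an aggregated system. For every $H$,*
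$$\beta_H(\ell)=\sum_k d_k\varphi_k^\ell,\qquad b_H^\circ(\ell)=\sum_k\big(d_k^+\varphi_k^\ell+d_k^-\varphi_k^{L-1-\ell}\big),$$
*where $d_k^+\ge d_k\ge\psi_{H-1}w_k$ and $d_k^-\ge\psi_{H-1}\beta_1(L)w_k$. For $0\le l\le L$,*
$$\sum_{l\le\ell<L}b_H^\circ(\ell)\le\sum_{\ell\ge l}\beta_H(\ell)\le1. \tag{3}$$

The infinite-past coefficients thus decay from the recent end of the window. The finite-window coefficients also have a part that decays from the old end.

## 3 THE WORST-CASE FILTERING FLOOR

Define
$$\varepsilon_1(m)=\frac{(1/8)^m}{m!},\qquad \varepsilon_2(m)=\frac{(\pi/8)^m}{m!}.$$
All constants in $O(\cdot)$ are absolute.

### 3.1 A Bound Free of the State Dimension

**Theorem 2 (Factorial upper bound).** *For every aggregated system, all $N,p,H\ge1$ and all $m\ge2$,*
$$\kappa_m(H,p)\le\varepsilon_1(m)\,e^{O(\sqrt m\log m)},\qquad A_m(p)\le\varepsilon_2(m)^2\,e^{O(\sqrt m\log m)}\min\{P_0,R_0\}.$$

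The window need not exceed the memory of the filter. The bound in terms of $P_0$ is informative for weak signals and distant horizons. The bound in terms of $R_0$ is informative near a unit root.

### 3.2 A System That Attains the Bound

**Theorem 3 (Matching lower bound).** *For every sufficiently large $m$ there are an aggregated system with spectral density in $[4/9,4]$ and a window length $L=O(m^{14})$ such that, at $p=N=\sqrt L$ and for every $H\ge1$,*
$$\kappa_m(H,p)\ge\varepsilon_1(m)\,e^{-O(m^{3/4}\log m)},\qquad A_m(p)\ge\varepsilon_2(m)^2\,e^{-O(m^{3/4}\log m)}P_0 .$$
*At $H=1$, the second inequality also holds with $R_0$ in place of $P_0$.*

Both theorems are uniform in $H$, so they pass to the long-horizon limit.

**Corollary 4 (Sharp constants).** *With suprema over aggregated systems and over $N$, $p$ and $H$,*
$$\lim_{m\to\infty}\big(m!\,\sup\kappa_{\infty,m}(p)\big)^{1/m}=\frac18,\qquad \lim_{m\to\infty}\Big(m!\,\sup\sqrt{A_m(p)/R_0}\Big)^{1/m}=\frac\pi8 .$$
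*The second limit is unchanged if $P_0$ replaces $R_0$.*

The extremal coefficients behave like the Cauchy kernel $1/|i+x|$, where $i$ counts patches from an end of the window and $x\in[0,1]$ is the position within a patch. Monic polynomials of degree $m$ can be as small as about $4^{-m}$ on $[0,1]$. On the nodes $1/i$, $i\ge1$, they can be as small as about $2^{-m}/m!$. The product is $\varepsilon_1(m)$. A finite window has two ends, so its nodes are $\pm1/i$, and the second factor becomes $(\pi/2)^m/m!$.

## 4 CHOOSING HEAD COUNT AND PATCH LENGTH

Let $m(\delta)$ be the least head count that achieves risk at most $(1+\delta^2)R_0$ for every aggregated system, window, patch length and horizon. Corollary 4 and Stirling's formula give
$$m(\delta)\sim\frac{\log(1/\delta)}{\log\log(1/\delta)}\qquad(\delta\to0).$$

For small head counts, a simpler construction gives explicit constants. It reproduces the patches near the ends exactly and uses polynomial value maps elsewhere.

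**Proposition 5 (Explicit bound).** *For integers $q,k\ge1$, put $\eta=\sqrt{2/(\pi k)}\,(4q-2)^{-k}$. Every aggregated system satisfies, for all $N,p,H$,*
$$\kappa_{q+k}(H,p)\le\eta,\qquad A_{2q+k}(p)\le8\eta^2P_0 .$$

Taking $q=2$ gives the following guarantees.

| Heads $m$ | Bound on the floor | Bound on $A_m(p)/P_0$ |
|---|---|---|
| 6 | $3.1\cdot10^{-4}$ | $2.0\cdot10^{-3}$ |
| 8 | $7.0\cdot10^{-6}$ | $7.6\cdot10^{-7}$ |
| 10 | $1.7\cdot10^{-7}$ | $3.9\cdot10^{-10}$ |

**Balanced patches.** For $n$ training windows, Chen et al. compare patch lengths through $C_1A_m(p)+C_2d_m(p)/n$. Here $d_m(p)$ is the dimension of the rank-$m$ class, and $C_1,C_2$ depend on the system, $H$ and $L$. If $\sqrt L$ is an integer larger than $m$, every other patch length increases $d_m$ by at least one. By Theorem 2, $\sqrt L$ is then the unique minimizer whenever
$$n<\frac{C_2}{C_1R_0}\,(m!)^2\,(8/\pi)^{2m}\,e^{-O(\sqrt m\log m)}.$$
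Unlike their structural sufficient condition, this does not require $m\ge r$.

## 5 EXTENSIONS AND SCOPE

**Long memory.** When the window covariance is positive definite, $A_m(p)$, $P_0$ and $R_0$ are continuous functions of finitely many autocovariances. The upper bounds on $A_m(p)$ therefore hold for limits of (1). These include fractionally integrated noise with $0<d<1/2$, for which $\gamma(k)\propto\int_0^1\lambda^{|k|+d-1}(1-\lambda)^{-2d}d\lambda$.

**Nonlinear decoding.** For Gaussian data, Proposition 8 of Chen et al. identifies $R_0+A_m(p)$ as the best risk of any decoder applied to a shared linear patch encoder of width $m$. The lower bound on $A_m(p)$ thus holds for all such models.

**Correlated shocks.** Positive real eigenvalues alone give no uniform bound.

**Proposition 6 (Independence is needed).** *Let $N=p>m$ and $H=1$. There are systems with $A$ diagonal with entries in $(0,1)$, $R=1$ and $Q$ of rank one for which $A_m(p)/P_0$ is arbitrarily close to $1-m/p$.*

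Our results concern representation and give no guarantee for training. We have not optimized the subexponential factors or the exponent $14$.

## 6 CONCLUSION

For aggregated autoregressions, the worst-case number of heads is set by the required accuracy alone. The filtering floor can be positive for every head count, but its largest value is $8^{-m}/m!$ up to a subexponential factor. Refitting to a finite window changes the base from $1/8$ to $\pi/8$. Sharp rates for independent seasonal components remain open.

# Supplementary Materials

## A GUIDE AND NOTATION

Appendix B proves Lemma 1. Appendix C contains the determinant estimates, Appendix D the upper bounds, and Appendix E the two examples. From here on, $n$ is the size of a determinant.

### A.1 Mixtures and their kernels

Put $x_s=(s+\frac12)/p$. The *mode* with rate $\theta\ne0$ is
$$E_\theta[j,s]=e^{-\theta(j+x_s)}\quad(\theta>0),\qquad E_\theta[j,s]=e^{-\theta(j-N+x_s)}\quad(\theta<0).$$
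With $\varphi=e^{-|\theta|/p}$, these equal $\varphi^{1/2}\varphi^\ell$ and $\varphi^{1/2}\varphi^{L-1-\ell}$.

A *mixture* is a finite sum $B=\sum_a\mu_aE_{\theta_a}$ with distinct rates and $\mu_a\ge0$. Type $\nu=1$ allows only positive rates, and type $\nu=2$ allows both signs. By Lemma 1, $B_{H,p}$ has type 1 and $B_p^\circ$ has type 2. Set
$$\mathcal I_1=\{1,2,\dots\},\quad \mathcal I_2=\mathbb Z\setminus\{0\},\quad \tau_1=\tfrac12,\quad\tau_2=\tfrac\pi2,$$
so that $\varepsilon_\nu(k)=(\tau_\nu/4)^k/k!$.

Let $u_\theta(i)=e^{-\theta i}\mathbf 1\{\theta i>0\}$ and $v_\theta(x)=e^{-\theta x}$. The *kernel* of a mixture is $G(i,x)=\sum_a\mu_au_{\theta_a}(i)v_{\theta_a}(x)$, and
$$B[j,s]=G(j,x_s)+G(j-N,x_s)\qquad(1\le j<N). \tag{4}$$

For a finite set of reals, $\Delta(\cdot)$ is the product of its pairwise distances. Write $1/I=\{1/i:i\in I\}$ and $F_n=\prod_{k<n}k!$. For sets of equal size, put
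$$U(I,\Theta)=|\det(u_\theta(i))_{i\in I,\theta\in\Theta}|,\qquad V(\mathcal X,\Theta)=|\det(v_\theta(x))_{x\in\mathcal X,\theta\in\Theta}|.$$

### A.2 Classical tools

The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that, for increasing lists of length $n$,
$$\det(e^{-\theta_ax_b})=(-1)^{n(n-1)/2}\,\frac{\Delta(\Theta)\Delta(\mathcal X)}{F_n}\,J(\Theta,\mathcal X),\qquad J=\mathbb E\,e^{-\operatorname{tr}\{\operatorname{diag}(\mathcal X)W\operatorname{diag}(\Theta)W^*\}}, \tag{5}$$
where $W$ is a Haar unitary matrix. If $\mathcal X\subset[0,\infty)$, then $J$ is nonincreasing in each $\theta_a$. If $\mathcal X\subset[0,1]$, then $\log J$ is 1-Lipschitz in $\Theta$ for the $\ell^1$ norm.

We also use two families of orthogonal polynomials (Carlitz, 1958; Chihara, 1978, Chapter VI).

* *Tricomi–Carlitz.* Put mass $\omega_i/2$ at each of $\pm i^{-1/2}$, $i\ge1$, where $\omega_i=i^{i-1}e^{-i}/i!$. The monic orthogonal polynomial of degree $k$ has squared norm $1/(k+1)!$.
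* *Lommel.* Put mass $i^{-2}$ at $1/i$ for $i\in\mathcal I_2$. The monic orthogonal polynomial of degree $k$ has squared norm $\pi^{2k+2}/\{(2k+1)!!\,(2k+3)!!\}$.

## B POSITIVITY OF THE FORECAST COEFFICIENTS

*Proof of Lemma 1.* In the variable $\zeta=z+1/z$, the spectral density of (1) is $R+\sum_ae_a/(\zeta_a-\zeta)$, with $e_a>0$ and $\zeta_a=\lambda_a+1/\lambda_a$. This function has one zero between consecutive poles and one beyond the last pole. Conversely, zeros and poles in this order give positive $e_a$. Aggregated systems therefore correspond exactly to
$$\psi(z)=\sum_i\psi_iz^i=\prod_k\frac{1-\varphi_kz}{1-\lambda_kz},\qquad1>\lambda_1>\varphi_1>\dots>\lambda_r>\varphi_r>0.$$

Interlacing gives partial fractions with positive coefficients:
$$\psi(1/x)=1+\sum_a\frac{\alpha_a}{x-\lambda_a},\qquad\frac1{\psi(1/x)}=1-\sum_k\frac{w_k}{x-\varphi_k}. \tag{6}$$
The first identity gives $\psi_i=\sum_a\alpha_a\lambda_a^{i-1}$ for $i\ge1$, with $\psi_1=\sum_k(\lambda_k-\varphi_k)<1$. The second gives (2), because $1/\psi(z)=1-\sum_\ell\beta_1(\ell)z^{\ell+1}$ and $\psi(1)>0$. Conversely, under (2) the second expression in (6) has one zero between consecutive $\varphi_k$ and one in $(\max_k\varphi_k,1)$. These zeros are the required $\lambda_a$.

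The prediction identity $1-z^H\sum_\ell\beta_H(\ell)z^\ell=\sum_{i<H}\psi_iz^i/\psi(z)$ yields
$$\beta_H(\ell)=\sum_{i<H}\psi_i\,\beta_1(\ell+H-1-i),\qquad\sum_\ell\beta_H(\ell)=\frac{\sum_{i\ge H}\psi_i}{\psi(1)}\le1-\frac1{\psi(1)}. \tag{7}$$
Hence $d_k\ge\psi_{H-1}w_k$. In particular, $\lambda_1^{-H}B_{H,p}$ has a nonzero limit, so the floor is well defined.

Now project the infinite-past forecast onto the window, as in Inoue and Kasahara (2006). Since $\gamma$ is even, the projection of $X_{t-L+1-i}$ has the reversed coefficient vector $\operatorname{rev}b_i^\circ$. Thus
$$b_H^\circ=(\beta_H(\ell))_{\ell<L}+\sum_{i\ge1}\beta_H(L-1+i)\operatorname{rev}b_i^\circ. \tag{8}$$
The vectors $b_i^\circ$ are uniformly bounded, because $\|b_i^\circ\|_\Gamma^2\le\gamma(0)$. By (7), iteration of (8) converges geometrically and $\sup_i\|b_i^\circ\|_1\le1$. Every term in the iteration is a nonnegative combination of $\varphi_k^\ell$ and $\varphi_k^{L-1-\ell}$.

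The first term of (8) gives $d_k^+\ge d_k$. The term $i=1$ gives $d_k^-\ge\beta_H(L)w_k\ge\psi_{H-1}\beta_1(L)w_k$. Summing (8) over $\ell\ge l$ proves (3). ∎

## C DETERMINANT ESTIMATES

### C.1 Reduction to a few modes

The matrix $(u_\theta(i))$ is block diagonal according to sign. Its determinant vanishes unless $I$ and $\Theta$ have equally many positive elements. In that case (5) shows that, for increasing lists, its sign depends only on $I$. The Cauchy–Binet expansion therefore has no cancellation:
$$|\det G[I,\mathcal X]|=\sum_\Theta\Big(\prod_{\theta_a\in\Theta}\mu_a\Big)U(I,\Theta)V(\mathcal X,\Theta). \tag{9}$$
In particular, increasing the weights cannot decrease any absolute minor.

For $\theta\in\Theta$, let $\delta_u(\theta,\Theta)$ be the uniform distance on $\mathcal I_\nu$ from $u_\theta$ to the span of the other $u_{\theta'}$, $\theta'\in\Theta$. Define $\delta_v(\theta,\Theta)$ in the same way on $[0,1]$.

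**Lemma 7 (Reduction to $h+1$ modes).** *Suppose every set $\Theta$ of $h+1$ rates of a mixture contains a rate $\theta$ with $\delta_u(\theta,\Theta)\delta_v(\theta,\Theta)\le\epsilon$. Then every finite submatrix of $G$ is entrywise within $(h+1)^2\epsilon\sum_a\mu_a$ of a matrix of rank at most $h$.*

*Proof.* Let $M_k$ be the largest absolute $k\times k$ minor of the submatrix. For each $\Theta$, fix a rate $\theta$ as in the hypothesis. Subtract from $u_\theta$ its best approximation by the other columns, and expand along that column:
$$U(I,\Theta)\le\delta_u(\theta,\Theta)\sum_{i\in I}U(I\setminus i,\Theta\setminus\theta).$$
The same holds for $V$. Insert both bounds in (9). The map $\Theta\mapsto(\theta,\Theta\setminus\theta)$ is injective, so a second use of (9) gives
$$M_{h+1}\le(h+1)^2\epsilon\Big(\sum_a\mu_a\Big)M_h.$$

If $M_h=0$, the submatrix already has rank below $h$. Otherwise choose $I,\mathcal X$ attaining $M_h$. Each entry of $G-G[\cdot,\mathcal X]\,G[I,\mathcal X]^{-1}G[I,\cdot]$ is a Schur complement, of absolute value at most $M_{h+1}/M_h$. ∎

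### C.2 Within-patch patterns

**Lemma 8.** *If $\Theta\subset[-M,M]$ has $h+1\ge2$ elements and $\theta\in\Theta$, then*
$$\delta_v(\theta,\Theta)\le\frac{2e^{3M}}{4^h\,h!}\prod_{\theta'\in\Theta\setminus\theta}|\theta-\theta'|.$$

*Proof.* Interpolate $v_\theta$ by the other $h$ exponentials at the $h$ Chebyshev nodes $\mathcal X$ of $[0,1]$. By Cramer's rule and (5), the absolute error at $x\notin\mathcal X$ is
$$\frac{V(\mathcal X\cup x,\Theta)}{V(\mathcal X,\Theta\setminus\theta)}=\frac{\prod_{\theta'\ne\theta}|\theta-\theta'|\,\prod_{x'\in\mathcal X}|x-x'|}{h!}\cdot\frac{J(\Theta,\mathcal X\cup x)}{J(\Theta\setminus\theta,\mathcal X)}.$$
The product over $x'$ is at most $2\cdot4^{-h}$.

In the expectation defining $J(\Theta,\mathcal X\cup x)$, the diagonal entry paired with $x$ contributes a factor at most $e^M$. The remaining $h\times h$ block of $W\operatorname{diag}(\Theta)W^*$ has a unitarily invariant law, and its spectrum $\Theta'$ interlaces $\Theta$. Hence $J(\Theta,\mathcal X\cup x)\le e^M\,\mathbb EJ(\Theta',\mathcal X)$.

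The $k$th elements of $\Theta'$ and $\Theta\setminus\theta$ both lie in the $k$th closed gap of $\Theta$. The two lists are therefore within $2M$ in $\ell^1$, and the ratio of the $J$ terms is at most $e^{3M}$. ∎

### C.3 Across-patch patterns

Define
$$D_n=\sum_{I\subset\mathcal I_\nu,\ |I|=n}\Delta(1/I)^2\prod_{i\in I}i^{-2}.$$

**Lemma 9.** *For $n\ge2$, $F_n^2D_n=\tau_\nu^{n^2}e^{O(n\log n)}$, with two-sided error. If $K\ge1024n^4$ is an integer, the sets $I\subset[-K,K]$ contribute at least $2^{-n}D_n$.*

*Proof.* By Heine's formula, $D_n$ is the Gram determinant of the first $n$ monomials for the measure with mass $i^{-2}$ at $1/i$. It equals the product of the squared norms of the monic orthogonal polynomials of degrees $k<n$.

For $\nu=2$, the Lommel formula and Stirling's formula give the claim. For $\nu=1$, we have $\omega_i/i\le i^{-2}\le e\,\omega_i$. The odd and even Tricomi–Carlitz polynomials then give
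$$\prod_{k<n}\frac1{(2k+2)!}\le D_n\le e^n\prod_{k<n}\frac1{(2k+1)!},$$
and Stirling's formula applies again.

For the last assertion, let $f$ have degree below $n$, and let $b$ be the maximum of $|f|$ on $[0,a]$, where $a=1/(16n^2)$. By Markov's inequality, $|f|\ge b/2$ on a subinterval of length $a/(4n^2)$. Each node has mass at least the gap below it, and the gaps meeting $[0,a]$ are at most $2a^2$. The subinterval thus has mass at least $a/(4n^2)-2a^2=1/(128n^4)$. Hence
$$\sum_{i\ge1}\frac{f(1/i)^2}{i^2}\ge\frac{b^2}{512n^4},\qquad\sum_{i>K}\frac{f(1/i)^2}{i^2}\le\frac{b^2}K.$$
The same holds for negative $i$. The truncated Gram matrix therefore dominates half of the full one, and we take determinants. ∎

**Lemma 10.** *Let $\Theta$ consist of $n\ge2$ rates allowed for type $\nu$, with $1/K\le|\theta|\le M$. Then*
$$\Delta(\Theta)^2\prod_{\theta\in\Theta}\delta_u(\theta,\Theta)\le e^{nM}(en^2K)^{2n}F_n^2D_n .$$

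*Proof. Step 1: from distances to a Gram determinant.* Put $y_a=e^{-|\theta_a|}$, and let $\mathcal G$ be the $\ell^2$ Gram matrix of the $u_{\theta_a}$. Its entries are $y_ay_b/(1-y_ay_b)$ for rates of equal sign and zero otherwise. Cauchy's determinant gives
$$\det\mathcal G=\prod_a\|u_{\theta_a}\|_2^2\prod_{a<b}\rho_{ab}^2,$$
where $\rho_{ab}=|y_a-y_b|/(1-y_ay_b)$ for equal signs and $\rho_{ab}=1$ otherwise.

The squared $\ell^2$ distance from $u_{\theta_a}$ to the span of the others is a ratio of two such determinants. That distance is therefore $\|u_{\theta_a}\|_2\prod_{b\ne a}\rho_{ab}$, and it dominates $\delta_u(\theta_a,\Theta)$. Since $\|u_{\theta_a}\|_2\ge e^{-M}$,
$$\prod_\theta\delta_u(\theta,\Theta)\le e^{nM}\det\mathcal G=e^{nM}\sum_{I\subset\mathcal I_\nu}U(I,\Theta)^2. \tag{10}$$

*Step 2: an exact integral.* We have $\int_{\mathbb R}\theta^ku_\theta(i)\,d\theta=k!/(i^k|i|)$. The integral form of Cauchy–Binet, again without cancellation, gives
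$$\int_{\theta_1'<\dots<\theta_n'}\Delta(\Theta')U(I,\Theta')\,d\Theta'=F_n\,\Delta(1/I)\prod_{i\in I}|i|^{-1}. \tag{11}$$

*Step 3: from the integral to one configuration.* Move each $\theta_a$ toward zero by $t_a\in[0,1/(nK)]$, where within each sign class the rates nearer zero move at least as far. The resulting configurations $\Theta'$ fill a set of volume at least $(nK)^{-n}/n!$.

Gaps within a sign class do not shrink, and all absolute values decrease. Applying (5) to each block gives $U(I,\Theta')\ge U(I,\Theta)$. Each of the at most $n^2/4$ gaps between opposite signs keeps a fraction $1-1/n$ of its length, so $\Delta(\Theta')\ge e^{-n}\Delta(\Theta)$. By (11),
$$\Delta(\Theta)U(I,\Theta)\le(en^2K)^nF_n\,\Delta(1/I)\prod_{i\in I}|i|^{-1}.$$
Square, sum over $I$, and use (10). ∎

## D UPPER BOUNDS

### D.1 Approximation of mixtures

Call a norm on $N\times p$ matrices *admissible* if it has two properties.

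* If $|D|\le D'$ entrywise, then $\|D\|\le\|D'\|$.
* Shifting the rows of a nonnegative matrix, discarding those that leave the window and filling with zeros, does not increase the norm.

The operator norm and the entrywise $\ell^1$ norm are admissible. So is $\|\cdot\|_\Gamma$, by stationarity and $\gamma\ge0$.

**Proposition 11.** *For every mixture $B$ of type $\nu$, every admissible norm and every $m\ge2$, some $B'$ of rank at most $m$ satisfies*
$$\|B-B'\|\le\varepsilon_\nu(m)\,e^{O(\sqrt m\log m)}\|B\|.$$

*Proof.* Bounded $m$ is covered by $B'=0$. For large $m$, put
$$q=\lceil\sqrt m\rceil,\quad h=m-3q,\quad M=2q\log m,\quad K=e^M.$$
Then $e^{-K}\le e^{-Mq}=K^{-q}\le m^{-2m}\le\varepsilon_\nu(m)$. Reproduce the first and last $q$ rows exactly, at a cost of at most $2q$ in rank. On the other rows, treat three groups of modes separately. Every sub-mixture is entrywise at most $B$.

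*Fast modes, $|\theta|>M$.* Discard them. For each sign, their sum on these rows is at most $e^{-Mq}$ times a shift of $B$ by $q$ rows. The error is at most $2e^{-Mq}\|B\|$.

*Slow modes, $|\theta|<1/K$.* Replace $v_\theta$ by its Taylor polynomial of degree $q-1$. This costs rank at most $q$, and the relative error in every entry is at most $eK^{-q}$.

*Intermediate modes.* Let $G$ be their kernel and $\mu$ their total weight. For any $n=h+1$ of their rates, Lemmas 8, 9 and 10 give
$$\prod_{\theta\in\Theta}\delta_u(\theta,\Theta)\delta_v(\theta,\Theta)\le\Big(\frac{2e^{4M}(en^2K)^2}{4^h\,h!}\Big)^n\tau_\nu^{n^2}e^{O(n\log n)}.$$
The smallest factor on the left is at most the geometric mean. Lemma 7 therefore applies with $\epsilon=\varepsilon_\nu(h)e^{O(M)}$.

Use that lemma on the rows $1\le|i|\le K'=\lceil K^2\rceil$, and approximate $G$ by zero on the other rows. Substitution in (4) gives a matrix of rank at most $h$, since its rows are sums of rows of the approximant.

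The rows $|i|>K'$ contribute at most $2e^{-K}\|B\|$, by the shift argument used for the fast modes. The others contribute at most $2K'(h+1)^2\epsilon\mu\|\mathbf e\|$, where $\mathbf e$ has one row of ones and zeros elsewhere. By admissibility, $\|\mathbf e\|$ does not depend on the row.

One sign carries at least half of $\mu$, so all entries of the first or the last row of $B$ are at least $e^{-M}\mu/2$. Thus $\mu\|\mathbf e\|\le2e^M\|B\|$.

The total rank is at most $3q+h=m$. The total error is at most $\varepsilon_\nu(h)e^{O(M)}\|B\|$, and $\varepsilon_\nu(h)\le(8m)^{3q}\varepsilon_\nu(m)$. ∎

### D.2 Proof of Theorem 2

Apply Proposition 11 to $B_{H,p}$ in operator norm and to $B_p^\circ$ in prediction norm. This proves everything except the bound in terms of $R_0$.

For that bound we may assume $N\ge2$. Rows $1,\dots,N-1$ of $B_p^\circ$ form a mixture of type 2. By (3), its $\ell^1$ norm is at most $T=\sum_{\ell\ge p}\beta_H(\ell)\le1$. It has an approximation of rank at most $m-2$ whose error $D$ satisfies $\|D\|_1\le\eta T$, with $\eta=\varepsilon_2(m)e^{O(\sqrt m\log m)}$. For $m<4$ we use the zero matrix.

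Use one more head for row $0$, and one to place each row sum of $D$ on the first entry of its patch. The remaining forecast error is
$$\sum_{j\ge1}\sum_sD[j,s]\,(X_{t-jp-s}-X_{t-jp}).$$

Put $\Psi_a(k)=\sum_{i<k}\psi_i^a$. Since $\psi_i$ is positive and decreasing, for $s<p$ we have
$$\operatorname{Var}(X_t-X_{t-s})=\Psi_2(s)+\sum_i(\psi_i-\psi_{i+s})^2\le\Psi_2(s)+\sum_i(\psi_i^2-\psi_{i+s}^2)\le2\Psi_2(p).$$
Hence $A_m(p)\le2\eta^2T^2\Psi_2(p)$. The infinite-past risk is $\Psi_2(H)\le R_0$, so it suffices to show $T\Psi_2(p)\le\Psi_2(H)$.

This is clear for $p\le H$. For $p>H$, let $T_1=\sum_{\ell\ge p}\beta_1(\ell)$. Equation (7) gives $T\le\Psi_1(H)T_1$ and $1\ge\sum_\ell\beta_p(\ell)\ge\Psi_1(p)T_1$. The ratio $\Psi_2(k)/\Psi_1(k)$ decreases in $k$, because $\psi_i$ decreases. Therefore
$$T\le\frac{\Psi_1(H)}{\Psi_1(p)}\le\frac{\Psi_2(H)}{\Psi_2(p)}.\qquad∎$$

### D.3 Proof of Proposition 5

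Keep the first $q$ rows, and for type 2 also the last $q$ rows. On the other rows, replace each $v_\theta$ by its polynomial interpolant at $k$ Chebyshev nodes. The rank is at most $q+k$ for type 1 and $2q+k$ for type 2.

For $\theta>0$, the error in row $j\ge q$ of $E_\theta$ is at most $2(\theta/4)^ke^{-\theta j}/k!$. By Jensen's inequality, the mean of row $j-q$ is at least $e^{-\theta(j-q+1/2)}$. The ratio is at most
$$\sup_{\theta>0}\frac{2(\theta/4)^ke^{-\theta(q-1/2)}}{k!}=\frac{2(k/e)^k}{k!\,(4q-2)^k}\le\eta.$$
Negative rates are symmetric.

Split $B=B^++B^-$ by the sign of the rates, and let a bar denote replacement of each row by its mean. In any admissible norm, the error is at most $\eta(\|\overline{B^+}\|+\|\overline{B^-}\|)$. Row averaging contracts the operator norm, which proves the first claim.

For a nonnegative coefficient vector, the row-averaged vector is entrywise at most $p^{-1}$ times the sum of its $2p-1$ shifts by fewer than $p$ lags. Thus $\|\overline{B^\pm}\|_\Gamma\le2\|B^\pm\|_\Gamma$. Finally, $\gamma\ge0$ gives $\|B^+\|_\Gamma^2+\|B^-\|_\Gamma^2\le\|B\|_\Gamma^2$. The squared error is therefore at most $8\eta^2P_0$. ∎

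## E LOWER BOUNDS

### E.1 Proof of Theorem 3

Put $n=m+2+\lceil m^{3/4}\rceil$, $K=n^5$ and $N=p=n^7$.

*Step 1: the system.* For $t_\ell=(\ell+\frac12)/p$, let
$$g(\ell)=\frac{e^{-t_\ell/K}}{t_\ell}=\int_{1/K}^\infty e^{-\theta t_\ell}\,d\theta .$$
This is the moment sequence of a finite positive measure on $(0,e^{-1/(pK)})$. Gaussian quadrature gives distinct nodes $\varphi_1,\dots,\varphi_L$ in that interval and weights $g_k>0$ such that $g(\ell)=\sum_kg_k\varphi_k^\ell$ for $\ell<2L$. Also $\sum_kg_k=g(0)\le2p$.

Add a slower node $\varphi_0=1-1/L$, put $c=1/(6pL)$, and define
$$\beta_1(\ell)=c\Big(\varphi_0^\ell+\sum_{k=1}^Lg_k\varphi_k^\ell\Big).$$
Then $\sum_\ell\beta_1(\ell)\le cL(1+2p)\le\frac12$. By Lemma 1, these are the one-step coefficients of an aggregated system. Its spectral density $|\psi|^2$ lies in $[4/9,4]$.

The slow node ensures $\beta_1(L)\ge c/4$. The second expression in (6) is nonnegative at $x=1-1/(2L)$, so $\lambda_1\le1-1/(2L)$. By (7),
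$$\sum_\ell\beta_H(\ell)\le\frac{\psi_H}{1-\lambda_1}\le2L\psi_{H-1}.$$

Fix any $H$. Let $\widetilde B$ be $B_{H,p}$ for $\nu=1$, or $B^\circ_p$ for $\nu=2$, divided by $2L\psi_{H-1}$. By (3), $\|\widetilde B\|_1\le1$. Remove the modes belonging to $\varphi_0$, and call the remaining mixture $B$. Then $\operatorname{rank}(\widetilde B-B)\le2$.

Let $G$ be the kernel of $B$, restricted to rows $i\in\mathcal I_\nu\cap[-K,K]$ and columns $x_s$. All rates of $B$ have $|\theta|>1/K$. In rows $1,\dots,K$ and $N-K,\dots,N-1$, the modes from the opposite end of the window therefore contribute at most $e^{2-n^2}$ per entry. By (4), for large $n$ and every $k$,
$$\sigma_k(G)\le\sigma_k(B)+e^{-n^2/2}. \tag{12}$$

*Step 2: comparison with a Cauchy matrix.* Let $G_0$ be the kernel of the mixture $g(\ell)$ for $\nu=1$, or of $g(\ell)+g(L-1-\ell)$ for $\nu=2$. By Lemma 1, every weight of $G$ is at least $c^2/(8L)$ times the corresponding weight of $G_0$. For $|I|=|\mathcal X|=n$, identity (9) gives
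$$|\det G[I,\mathcal X]|\ge e^{-O(n\log n)}|\det G_0[I,\mathcal X]|.$$

On these rows and columns the quadrature is exact, so
$$G_0(i,x)=\int_{|\theta|>1/K}u_\theta(i)v_\theta(x)\,d\theta,\qquad\text{while}\qquad\frac1{|i+x|}=\int_{\mathbb R}u_\theta(i)v_\theta(x)\,d\theta.$$
Apply the integral form of (9) to both kernels, and compare them by moving every rate away from zero by $1/K$. This multiplies $U$ by $e^{-\sum_{i\in I}|i|/K}\ge e^{-n}$. It shrinks no gap, so by (5) it multiplies $V$ by at least $e^{-n/K}$. Cauchy's determinant now gives
$$|\det G_0[I,\mathcal X]|\ge\frac{e^{-2n}\Delta(I)\Delta(\mathcal X)}{\prod_{i,x}|i+x|}\ge\frac{e^{-2n}}{(n+1)^n}\,\Delta(\mathcal X)\Delta(1/I)\prod_{i\in I}|i|^{-1}.$$
The last step uses $\Delta(I)=\Delta(1/I)\prod_i|i|^{n-1}$, the bound $|i+x|\le|i|$ for $i<0$, and $\prod_{i\in I,\,i>0}(1+1/i)\le n+1$.

A monic polynomial of degree $1\le k<n$ reaches absolute value at least $2\cdot4^{-k}$ on $[0,1]$. By Markov's inequality and $p\ge2n^2$, it reaches at least $4^{-k}$ on the grid $\{x_s\}$. Choosing grid points greedily gives a set $\mathcal X$ with $\Delta(\mathcal X)\ge\prod_{k<n}4^{-k}$. Cauchy–Binet and Lemma 9 then yield
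$$\prod_{k=1}^n\sigma_k(G)\ge\Big(\sum_I\det G[I,\mathcal X]^2\Big)^{1/2}\ge e^{-O(n\log n)}\prod_{k=0}^{n-1}\varepsilon_\nu(k). \tag{13}$$

*Step 3: extraction of one singular value.* Since $\|B\|_{\mathrm{op}}\le1$, Proposition 11 and (12) give $\sigma_{k+1}(G)\le\varepsilon_\nu(k)e^{O(\sqrt n\log n)}$ for $0\le k\le m+1$. Divide (13) by these bounds. Both $\sigma_k(G)$ and $\varepsilon_\nu(k)$ are nonincreasing in $k$, so
$$\sigma_{m+3}(G)^{\,n-m-2}\ge e^{-O(n^{3/2}\log n)}\,\varepsilon_\nu(n)^{\,n-m-2}.$$
Take roots, using $n-m-2=\lceil m^{3/4}\rceil$ and $\varepsilon_\nu(n)\ge(8n)^{-(n-m)}\varepsilon_\nu(m)$. The error term in (12) is negligible in comparison, and hence
$$\sigma_{m+1}(\widetilde B)\ge\sigma_{m+3}(B)\ge\varepsilon_\nu(m)\,e^{-O(m^{3/4}\log m)}.$$

For $\nu=1$, the bound on $\kappa_m(H,p)$ follows from $\sigma_1(\widetilde B)\le1$. For $\nu=2$, the spectral bounds and $\|\widetilde B\|_{\mathrm F}\le1$ give $A_m(p)/P_0\ge\sigma_{m+1}(\widetilde B)^2/9$. At $H=1$ we have $B_p^\circ=2L\widetilde B$ and $R_0\le4$, so the same bound holds for $A_m(p)/R_0$. ∎

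### E.2 Proof of Proposition 6

Let $b\in\mathbb R^L$ be the vector whose patch matrix is the $p\times p$ identity. Choose distinct $\lambda_1,\dots,\lambda_L\in(0,1)$, and solve the Vandermonde system $\sum_ac_a\lambda_a^k=b(k-1)$, $1\le k\le L$. The $c_a$ may have either sign. For small $\epsilon>0$, put
$$\gamma(k)=\mathbf 1\{k=0\}+\epsilon^{2|k|}+\epsilon\sum_ac_a\lambda_a^{|k|}.$$

The last two terms together have a positive spectral density. Over the common denominator $|(1-\epsilon^2z)\prod_a(1-\lambda_az)|^2$, its numerator is a trigonometric polynomial of degree at most $L$. Fejér–Riesz factorization and partial fractions realize this density by a sum of $L+1$ AR(1) series driven by multiples of one common shock. Thus $A=\operatorname{diag}(\epsilon^2,\lambda_1,\dots,\lambda_L)$, $Q$ has rank one, and $R=1$.

As $\epsilon\to0$, the window covariance tends to twice the identity and $b_1^\circ/\epsilon\to b/2$. By the Eckart–Young theorem, $A_m(p)/P_0\to(p-m)/p$. ∎
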